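\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\depth}{depth}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{Listing Nearly Supported Integer Flows: Output-Polynomial for Two Objectives, Quasi-Polynomial and ETH-Tight for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
For a fixed number $d$ of objectives, the supported efficient solutions of an integer minimum cost flow problem can be listed in output-polynomial time. We ask whether this extends from the best flows of a weighted sum to the next best ones. An efficient flow has \emph{depth} at most $k$ if ranking the flows by some positive weighted sum reaches it after at most $k$ dominated flows. For $d=2$, we list these flows in time polynomial in the input, the output and $k$. For every fixed $d\ge3$, this is impossible already for $k=0$ unless $\mathbf{FPT}=\mathbf{W[1]}$. Even adding only the efficient second-best flows to the supported ones is hard. For fixed $d\ge 3$ and networks with $m$ arcs, we give an algorithm with running time $(\text{input}+\text{output}+k)^{\mathcal O(d\log m)}$, and prove that the exponent is optimal up to a constant factor under the Exponential Time Hypothesis.
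\end{abstract}

\section{Introduction}

The integer minimum cost flow problem contains the shortest path, assignment and transportation problems and is solvable in polynomial time~\cite{AMO}. In its multi-objective version (MOIMCF), each arc has $d$ costs, and one looks for \emph{efficient} flows, which cannot be improved in one objective without a loss in another. There can be exponentially many of them. An algorithm is therefore measured against both its input and its output, and it is \emph{output-polynomial} if its running time is polynomial in the two.

K\"onen and Stiglmayr~\cite{KS} showed that, for fixed $d$, the \emph{supported} flows can be listed in output-polynomial time. These are the flows that minimize a weighted sum of the objectives with positive weights. Building on B\"okler et al.~\cite{BEMM}, they also showed that, unless $\mathbf P=\mathbf{NP}$, the result extends neither to all efficient flows for $d\ge2$ nor to the weakly supported ones for $d\ge3$. They propose the computation of unsupported solutions as a topic for further work.

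A standard tool for this is \emph{ranking}. Two-phase methods first find optimal solutions of weighted sums and then continue with the second best, the third best, and so on~\cite{RE,PGE,MPV}. For one weight vector, the $K$ best flows can be found in polynomial time per flow~\cite{Ham,KSS}. So the natural candidates for an extension of~\cite{KS} are the efficient flows that come early in the ranking for \emph{some} weight vector. The known reductions do not exclude such an extension, because they give no bound on the position of the flow that is hard to find.

This paper determines how far the extension is possible. The wasted effort in ranking consists of the dominated flows that it produces. We therefore define the \emph{depth} of an efficient flow as the least number of dominated flows that a ranking must pass to reach it, and write $\X^k$ for the efficient flows of depth at most $k$. The set $\X^0$ contains all supported flows, and $\X^k$ is the whole efficient set for large $k$. Let $|I|$ be the input length and $m$ the number of arcs.

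\begin{itemize}
\item For fixed $d\ge3$, no set $Z$ of efficient flows that includes the efficient ones among the \emph{three} best flows of every weighted sum can be listed in output-polynomial time, unless $\mathbf{FPT}=\mathbf{W[1]}$. The same holds for $Z=\X^k$ and every $k\ge0$. Under the Exponential Time Hypothesis (ETH), time $(|I|+|Z|)^{\Omega(d\log m)}$ is necessary. The hard instances are acyclic path problems with only two supported flows (Theorem~\ref{thm:three}).
\item For fixed $d\ge3$, listing just the supported flows and the efficient \emph{second}-best flows is not output-polynomial either, unless $\mathbf{FPT}=\mathbf{W[1]}$ (Theorem~\ref{thm:two}).
\item Three objectives are needed for these bounds. For $d=2$, the set $\X^k$ can be listed in time polynomial in $|I|+k+|\X^k|$ (Theorem~\ref{thm:bi}).
\item The ETH bound is tight. For fixed $d$, the set $\X^k$ can be listed in time $(|I|+k+|\X^k|)^{\mathcal O(d\log m)}$, with arbitrary finite capacities and $k$ part of the input (Theorem~\ref{thm:multi}).
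\end{itemize}

We know of no earlier output-sensitive bounds for these sets. Table~\ref{tab} places them among the known results.

\begin{table}[htb]\centering\small
\caption{Existence of output-polynomial algorithms for listing efficient flows. The crosses in the last two columns assume $\mathbf P\ne\mathbf{NP}$. The new cross assumes $\mathbf{FPT}\ne\mathbf{W[1]}$.}\label{tab}
\begin{tabular}{l|cccc}\toprule
& supported & depth at most $k$ & weakly supported & all\\\midrule
$d=2$ & \cmark~\cite{KS} & \cmark~Theorem~\ref{thm:bi} & \cmark~\cite{KS} & \xmark~\cite{BEMM,KS}\\
fixed $d\ge3$ & \cmark~\cite{KS} & \xmark~Theorem~\ref{thm:three} & \xmark~\cite{KS} & \xmark~\cite{BEMM,KS}\\\bottomrule
\end{tabular}
\end{table}

Several earlier ideas enter the proofs. Carstensen~\cite{Car} and Mulmuley and Shah~\cite{MS} constructed parametric shortest path problems with $n^{\Omega(\log n)}$ breakpoints; see also Gajjar and Radhakrishnan~\cite{GR}. The graph in Section~\ref{sec:gadget} is a closed-form variant of the Mulmuley--Shah construction. Such graphs alone give no output-sensitive lower bound, since their many optimal paths belong to the output. We hide these paths behind dominating arcs, a device from~\cite{BEMM}. The quasi-polynomial algorithm uses path halving as in Gusfield's bound for parametric shortest paths~\cite{Gus} (see~\cite{GR,BFP} for more parameters), and it resolves comparisons in rounds as in Megiddo's parametric search~\cite{Meg}. Its new ingredient is Lemma~\ref{lem:piece}, which gives the $K$ best flows a substitute for the optimality of subpaths.

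Section~\ref{sec:prelim} introduces rank and depth. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} presents the algorithms, first for two objectives and then for any fixed number. Section~\ref{sec:concl} concludes.

\section{Multi-Objective Integer Flows and Their Rankings}\label{sec:prelim}

We write $[q]=\{1,\dots,q\}$, and logarithms are binary. An instance $I$ consists of a connected directed graph $D=(V,A)$ with $n$ nodes and $m\ge2$ arcs, finite integer bounds $l\le u$, integer balances $b$, and a cost matrix $C\in\Z^{d\times m}$. Parallel arcs are allowed, and numbers are encoded in binary. For $x\in\R^m$, let $\partial x\in\R^n$ be the vector of net outflows. The set of \emph{flows} is
\[
\X=\{f\in\Z^m\colon \partial f=b,\ l\le f\le u\},
\]
and we assume that it is nonempty. The cost of $f$ is $Cf=(c^1(f),\dots,c^d(f))^\top$.

A flow $g$ \emph{dominates} $f$ if $Cg\le Cf$ componentwise and $Cg\ne Cf$. The flows that are not dominated form the efficient set $\X_E$. A \emph{weight} is a vector $\lambda\in\R^d$ with positive entries. We say that $g$ \emph{beats} $f$ at $\lambda$ if $\lambda^\top Cg<\lambda^\top Cf$. A flow that dominates $f$ beats it at every weight. The supported set $\X_S$ consists of the flows that are unbeaten at some weight. The vertices of the upper image $\operatorname{conv}\{Cf\colon f\in\X\}+\R^d_{\geqq}$ are the \emph{extreme vectors}, and $N$ denotes their number.

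\begin{definition}
For a flow $f$ and a weight $\lambda$, let $\rank_\lambda(f)$ be the number of flows $g$ with $\lambda^\top Cg\le\lambda^\top Cf$, and let $\depth_\lambda(f)$ be the number of dominated flows among them. The \emph{rank} and the \emph{depth} of $f$ are the minima of these numbers over all weights. We put
\[
\X^k=\{f\in\X_E\colon f\text{ has depth at most }k\}.
\]
\end{definition}

For explicitly given points, the best rank over all weights has been studied in databases~\cite{MZP}. We have $\X_S\subseteq\X^0\subseteq\X^1\subseteq\dots\subseteq\X_E$, and hence $N\le|\X^0|$. An efficient flow of rank at most $k+2$ lies in $\X^k$: either it is supported, or it is beaten by an optimal flow, which is efficient as well.

\begin{example}
The tri-objective example of~\cite[Section~2]{KS} has three efficient flows that are weakly supported but not supported. Their costs are $(9,15,7)$, $(10,14,8)$ and $(11,13,9)$. The only dominated flow has cost $(12,12,10)$, and all three beat it at $\lambda=(1,1,1)$. Thus $\X_S\subsetneq\X^0=\X_E$ in that instance.
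\end{example}

\begin{thm}[\cite{Ham,KSS}]\label{thm:kbest}
For a single linear objective, $K$ best integer flows can be listed in order of nondecreasing cost in time polynomial in $K$ and the input length.
\end{thm}

Fix $k\ge0$. A \emph{scan} at $\lambda$ lists flows in order of nondecreasing weighted cost. It stops when it has listed $k+1$ dominated flows or all of $\X$. It recognizes a dominated flow at once, because all flows dominating it have been listed before. A weight is \emph{generic} if flows with different cost vectors have different weighted costs. Only finitely many hyperplanes are excluded by this condition.

\begin{lem}\label{lem:scan}\leavevmode
\begin{enumerate}
\item[(a)] At a generic weight $\lambda$, a scan lists an efficient flow $f$ if and only if $\depth_\lambda(f)\le k$. In particular, it lists at most $|\X^k|+k+1$ flows.
\item[(b)] For every flow $f$ and every $k$, the sets $\{\lambda\colon\depth_\lambda(f)\le k\}$ and $\{\lambda\colon\rank_\lambda(f)\le k\}$ are open.
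\end{enumerate}
\end{lem}
\begin{proof}
At a generic weight, an efficient flow $f$ is not tied with any dominated flow. So exactly $\depth_\lambda(f)$ dominated flows precede it, which gives (a). For (b), the finitely many flows beaten by $f$ remain beaten under a small change of $\lambda$.
\end{proof}

\section{Lower Bounds for the Nearly Supported Efficient Solutions}\label{sec:lower}

\subsection{Complexity Assumptions}

ETH states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $\mathcal O(2^{\delta\nu})$. It implies $\mathbf{FPT}\ne\mathbf{W[1]}$. We use the following standard facts; see~\cite{IPZ,Cyg}.
\begin{enumerate}
\item[(F1)] Under ETH, there is a $\delta>0$ such that neither 3-Coloring with $\nu$ vertices nor Subset Sum with $\nu$ numbers of $\mathcal O(\nu)$ bits can be solved in time $\mathcal O(2^{\delta\nu})$. This follows from the sparsification lemma and the textbook reductions from 3-SAT.
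\item[(F2)] \emph{Multicolored Clique} asks for a clique with one vertex from each of $\ell$ given classes. It is $\mathbf{W[1]}$-hard with parameter $\ell$.
\item[(F3)] \emph{List Sum} asks whether one can choose one entry from each of $\kappa$ lists of nonnegative integers so that the entries add up to a target $T$. It is $\mathbf{W[1]}$-hard with parameter $\kappa$.
\end{enumerate}
For completeness, here is the usual derivation of (F3) from (F2). Identify each class with $[q]$, and use one digit in base $2q+1$ for each ordered pair $(i,j)$ of distinct classes. There is one list for each class and one for each pair of classes. A vertex $v$ of class $i$ contributes $v$ to all digits $(i,j)$. An edge $vw$ between classes $i$ and $j$ contributes $q-v$ to digit $(i,j)$ and $q-w$ to digit $(j,i)$. All digits of $T$ equal $q$.

\subsection{A Network in Which the Weight Selects a Tuple}\label{sec:gadget}

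Let $\ell,q\ge2$ and $L=2^\ell-1$. A position $i\in[L]$ has \emph{level} $j$ if $2^{j-1}$ is the largest power of two dividing $i$. For $\ell=3$, the levels are $1,2,1,3,1,2,1$. For a tuple $x\in[q]^\ell$, let $z(x)\in[q]^L$ be the word that has the letter $x_j$ at every position of level $j$.

The graph $G_{\ell,q}$ has source $(1,0)$. From each reachable node $(i,r)$ with $i\le L$, and for each letter $v\in[q]$, an arc labeled $v$ leads to $(i+1,r+v)$. We call it an arc at position $i$. The nodes $(L+1,r)$ are merged into one sink. The graph is acyclic and has at most $4^\ell q^2$ arcs. We identify its source--sink paths with the words $z\in[q]^L$. The $i$th arc of $z$ determines both $z_i$ and the prefix sum $r_i=z_1+\dots+z_{i-1}$.

\begin{lem}\label{lem:gadget}
In time polynomial in $2^\ell q$, one can compute positive integer arc costs $p^0,p^1$ on $G_{\ell,q}$, with $\mathcal O(\ell^2\log q)$ bits each, such that the path costs $p^\theta=(1-\theta)p^0+\theta p^1$ have the following properties.
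\begin{enumerate}
\item[(a)] For each $x\in[q]^\ell$ there is a $\theta_x\in(0,1)$ such that $z(x)$ is the unique minimizer of $p^{\theta_x}$.
\item[(b)] For each $\theta\in[0,1]$, at most one word $z$ with only even letters satisfies $p^\theta(z)\le\min p^\theta+2$. If such a word exists, it has the form $z(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $Q=4q$. The costs will make level $j$ read the $j$th digit of $\theta$ in base $Q$. For a position $i$ of level $j$ and for $h<j$, the positions $i^\pm=i\pm2^{h-1}$ lie in $[L]$ and have level $h$. Define
\begin{align*}
\pi_{ih}(z)&=z_{i^+}r_{i^+}-z_{i^-}r_{i^-},\\
\Phi_j(z,\theta)&=\sum_{i\text{ of level }j}\Bigl(z_i^2-2Q^j\theta z_i+2\sum_{h<j}Q^{j-h}\pi_{ih}(z)\Bigr).
\end{align*}
Since $|\pi_{ih}|\le Lq^2$, we have $|\Phi_j|\le F:=5\ell Q^\ell L^2q^2$ for $\theta\in[0,1]$. Let
\[
M=12F+1,\qquad \Phi=\sum_{j=1}^{\ell}M^{\ell+1-j}\Phi_j .
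\]
The function $\Phi$ is affine in $\theta$, and each of the terms $z_i^2$, $z_i$ and $z_ir_i$ depends on a single arc. Hence $\Phi(\cdot,0)$ and $\Phi(\cdot,1)$ are sums of integer arc costs of the stated length. Add a common constant to make all these arc costs positive, and call the results $p^0$ and $p^1$. Every path has $L$ arcs, so $p^\theta$ and $\Phi(\cdot,\theta)$ differ by a constant.

We need two observations. First, fix $\theta\in[0,1]$. If $\Phi_h(z,\theta)=\Phi_h(z',\theta)$ for all $h<j$ and $\Phi_j(z,\theta)\ge\Phi_j(z',\theta)+\frac13$, then
\begin{equation}\label{eq:gap}
p^\theta(z)-p^\theta(z')\ge M^{\ell+1-j}\Bigl(\frac13-\frac{2F}{M-1}\Bigr)\ge\frac M6>2 .
\end{equation}
Second, suppose that $z$ has a constant letter $x_h$ on each level $h<j$. Then $\pi_{ih}(z)=x_h\sum_{i^-\le i'<i^+}z_{i'}$ for every position $i$ of level $j$. All positions in this sum other than $i$ have level at most $h$. So $\pi_{ih}(z)-x_hz_i$ depends only on $x_1,\dots,x_h$. Completing the square gives
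\begin{equation}\label{eq:square}
\Phi_j(z,\theta)=\sum_{i\text{ of level }j}(z_i-\tau_j)^2+\eta_j,
\qquad \tau_j=Q^j\theta-\sum_{h<j}Q^{j-h}x_h,
\end{equation}
where $\eta_j$ depends only on $\theta$ and $x_1,\dots,x_{j-1}$. The same formula for the lower levels shows that $\Phi_1,\dots,\Phi_{j-1}$ also depend only on $\theta$ and $x_1,\dots,x_{j-1}$.

(a) Take $\theta_x=\sum_jx_jQ^{-j}\in(0,\frac13]$. Let $z\ne z(x)$, and let $j$ be the lowest level on which the two words differ. Then \eqref{eq:square} applies to both, with
\[
\tau_j-x_j=\sum_{h>j}x_hQ^{j-h}\in[0,\tfrac13].
\]
Every letter $v\ne x_j$ satisfies $(v-\tau_j)^2\ge(x_j-\tau_j)^2+\frac13$. By \eqref{eq:gap}, $z$ costs more than $z(x)$.

(b) Let $z,z'$ be two such words, possibly equal. We show by induction on $j$ that all their letters of level $j$ coincide. If this holds below level $j$, then \eqref{eq:square} applies to both words with the same $\tau_j$. Suppose that two letters $v<v'$ occur on level $j$. They are even, so $v+2\le v'$. Thus $\tau_j\ge v+1$ or $\tau_j\le v'-1$. In the first case replace one occurrence of $v$ on this level by $v+1$. In the second case replace one occurrence of $v'$ by $v'-1$. For the altered word, $\Phi_j$ drops by at least $1$, while $\Phi_1,\dots,\Phi_{j-1}$ are unchanged. By \eqref{eq:gap}, its cost drops by more than $2$, a contradiction.
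\end{proof}

\subsection{Third-Best Flows}

In a \emph{path instance}, the network is acyclic, $l=0$, all capacities are one, the costs are nonnegative, and one unit is sent from a node $s$ to a node $t$. Its flows are the $s$--$t$ paths. In the next theorem, the algorithm may choose its output $Z$ freely within the stated limits, and additional output increases the time available to it.

\begin{thm}\label{thm:three}
Fix $d\ge3$. Consider an algorithm that, on every path instance with $d$ objectives and exactly two supported flows, outputs a set $Z\subseteq\X_E$ containing all flows of $\X^0$ of rank at most three.
\begin{enumerate}
\item[(a)] Its running time is not $(|I|+|Z|)^{\mathcal O(1)}$, unless $\mathbf{FPT}=\mathbf{W[1]}$.
\item[(b)] Under ETH, its running time is not $(|I|+|Z|)^{\mathcal O(1)+\gamma d\log m}$, where $\gamma>0$ is a constant independent of $d$.
\end{enumerate}
In particular, both bounds apply to listing $\X^k$, for every $k\ge0$.
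\end{thm}
\begin{proof}
\textit{Construction.} Take a List Sum instance. By adding lists of zeros and repeating entries, we may assume that it has $(d-2)\ell$ lists $a_{hj}\colon[q]\to\{0,\dots,\bar a\}$, where $h\in[d-2]$, $j\in[\ell]$ and $\ell,q\ge2$. Put $U=(d-2)\ell\bar a$. After adding $1$ to $T$ and to all entries of one list, and enlarging $\bar a$, we have $0<T<U$.

Join $d-2$ copies of $G_{\ell,q}$ in series from $s$ to $t$. Call the resulting $s$--$t$ paths \emph{long}. For a long path with words $z^1,\dots,z^{d-2}$, let
\[
\sigma=\sum_{h,j}a_{hj}\bigl(z^h_{2^{j-1}}\bigr),\qquad p=\sum_hp^0(z^h).
\]
Let $W$ be one plus the largest value of $p$. Give the long paths the costs
\[
c^1=W\sigma+p,\qquad c^2=W(U-\sigma)+p,\qquad c^{2+h}=p^1(z^h)\quad(h\in[d-2]).
\]
These are sums of nonnegative arc costs: in copy $h$, an arc with letter $v$ at position $2^{j-1}$ receives an extra $Wa_{hj}(v)$ in the first objective and $W(\bar a-a_{hj}(v))$ in the second. Finally, add two arcs from $s$ to $t$. They form flows $g^1,g^2$ with
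\[
Cg^1=\bigl(W(T+1),0,0,\dots,0\bigr),\qquad Cg^2=\bigl(0,W(U-T+1),0,\dots,0\bigr).
\]

\textit{Correctness.} We have $0<p<W$. Hence a long path is dominated by $g^1$ if $\sigma>T$, by $g^2$ if $\sigma<T$, and by neither of them if $\sigma=T$. In the last case its cost exceeds $\frac12(Cg^1+Cg^2)$ in every coordinate, because $0<T<U$. So no long path is supported. Each $g^i$ is optimal when $\lambda_i$ is small enough. Thus $\X_S=\{g^1,g^2\}$.

If the List Sum instance has no solution, then $\X_E=\{g^1,g^2\}$. Otherwise, write a solution as tuples $x^1,\dots,x^{d-2}\in[q]^\ell$. Let $f$ be the long path with words $z(x^h)$. It has $\sigma=T$. With $\theta_h=\theta_{x^h}$, choose
\[
\lambda=\Bigl(\frac12,\frac12,\frac{\theta_1}{1-\theta_1},\dots,\frac{\theta_{d-2}}{1-\theta_{d-2}}\Bigr).
\]
The term $\sigma$ cancels at this weight, and the weighted cost of a long path is
\[
\frac{WU}2+\sum_h\frac{p^{\theta_h}(z^h)}{1-\theta_h}.
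\]
By Lemma~\ref{lem:gadget}(a), $f$ beats every other long path. Therefore $\rank_\lambda(f)\le3$. Only $g^1$ or $g^2$ could dominate $f$, and neither does. All three flows are efficient, so $f\in\X^0$, and $f$ must be in $Z$.

Run the algorithm for as many steps as its time bound allows when $|Z|=2$. The List Sum instance has no solution if and only if the algorithm halts within this time without having output a long path.

\textit{Run-time.} The network has at most $(d-2)4^\ell q^2+2$ arcs. An output-polynomial algorithm would thus solve List Sum in time $2^{\mathcal O(\ell)}$ times a polynomial in its input length. With (F3), this proves (a).

For (b), take a Subset Sum instance with $\nu$ numbers of $\mathcal O(\nu)$ bits. Let $\ell=\lceil\sqrt{\nu/(d-2)}\,\rceil$. Pad with zeros and split the numbers into $(d-2)\ell$ groups of size $\ell$. For each group, form the list of its $q=2^\ell$ subset sums. The network has at most $(d-2)16^\ell+2$ arcs, with costs of $\nu^{\mathcal O(1)}$ bits. For large $\nu$, we have $m\le|I|+2\le2^{5\ell}$. Since $d\le3(d-2)$, we also have $d\ell^2\le4\nu$. Subset Sum is then solved in time
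\[
2^{\mathcal O(\ell)+25\gamma d\ell^2}\le2^{100\gamma\nu+o(\nu)}.
\]
For $\gamma<\delta/100$, this contradicts (F1).
\end{proof}

\subsection{Second-Best Flows}

Theorem~\ref{thm:three} does not cover the smallest extension by rank, in which only the efficient flows of rank two are added to $\X_S$. This set is contained in $\X^0$, so the following theorem applies to it.

\begin{thm}\label{thm:two}
Fix $d\ge3$. Consider an algorithm that, on every path instance with $d$ objectives, outputs a set $Z\subseteq\X^0$ containing all efficient flows of rank at most two. It is not output-polynomial unless $\mathbf{FPT}=\mathbf{W[1]}$. Under ETH, its running time is not $(|I|+|Z|)^{\mathcal O(1)+\gamma'\log m}$, for a constant $\gamma'>0$.
\end{thm}
\begin{proof}
Objectives that are identically zero do not affect efficiency, rank or depth, so let $d=3$.

\textit{Construction.} Take a Multicolored Clique instance with classes $V_1,\dots,V_\ell$, where $\ell\ge2$. After padding with isolated vertices, identify each class with $\{2,4,\dots,q\}$ for an even $q$. The long paths from $s$ to $t$ use one initial arc and then $\ell$ blocks in series. Block $h$ consists of parallel copies of $G_{\ell,q}$, one for each $v\in V_h$. In the copy for $v$, an arc with letter $w$ at a position of level $j$ is \emph{bad} if
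\begin{itemize}
\item $w$ is odd, or
\item $j=h$ and $w\ne v$, or
\item $j\ne h$ and the vertex $w\in V_j$ is not adjacent to $v\in V_h$.
\end{itemize}
A long path with words $z^1,\dots,z^\ell$ has $c^1=\sum_hp^0(z^h)$ and $c^2=\sum_hp^1(z^h)$. Let $W$ be one plus the largest of these values, and let $H=LW$. In the third objective, the initial arc costs $H$, bad arcs cost $1$, and the other arcs of the blocks cost $0$. Add three arcs from $s$ to $t$ with
\[
Cg^1=(0,0,H+1),\qquad Cg^2=(W,W,0),\qquad Cg^3=(2W,2W,0).
\]
The flow $g^3$ is dominated by $g^2$. Every long path with a bad arc is dominated by $g^1$. We scale weights to the form $\lambda=(1-\theta,\theta,\mu)$ with $0<\theta<1$ and $\mu>0$.

\textit{Correctness.} Suppose that $x$ is a clique. Let $f$ use, in each block $h$, the copy for $x_h$ and the word $z(x)$. This path has no bad arc. At $\theta=\theta_x$ it beats all other long paths. Indeed, a different word has a larger value of $p^\theta$ by Lemma~\ref{lem:gadget}(a), and the same word in a different copy has a bad arc. For small $\mu$, the path $f$ also beats $g^2$ and $g^3$. Finally, $g^1$ does not dominate $f$, since $c^3(f)=H$. So $f$ is efficient and has rank at most two.

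Conversely, suppose that some long path has depth zero at $\lambda$. Let $f$ be a cheapest long path at $\lambda$. Then also $\depth_\lambda(f)=0$. Thus $f$ is not dominated, so it has no bad arc. Moreover, $f$ beats the dominated flow $g^3$. This gives $\mu H<2W$, that is, $\mu L<2$.

Replacing a word $z^h$ of $f$ by another word in the same copy raises $c^3$ by at most $L$. By the choice of $f$, it follows that $p^\theta(z^h)\le\min p^\theta+2$ for every $h$. All letters of $f$ are even. Lemma~\ref{lem:gadget}(b) now shows that all blocks carry one and the same word $z(x)$. As there is no bad arc, block $h$ uses the copy for $x_h$, and $x_h$ is adjacent to every other $x_j$. Hence $x$ is a clique.

So $Z$ contains a long path if there is a clique, and $Z\subseteq\{g^1,g^2\}$ otherwise. We decide the instance by running the algorithm with a time limit, as before.

\textit{Run-time.} The network has $\mathcal O(\ell4^\ell q^3)$ arcs, and (F2) gives the first claim. For the second, take a 3-Coloring instance with $\nu$ vertices. Pad it to $\ell^2$ vertices, where $\ell=\lceil\sqrt\nu\,\rceil$, and split them into $\ell$ groups of size $\ell$. Let $V_h$ consist of the $3^\ell$ colorings of group $h$. Join two colorings of different groups if together they color these groups properly. Multicolored cliques correspond to proper colorings, and $|I|=2^{\mathcal O(\ell)}$. For small $\gamma'$, the stated running time contradicts (F1).
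\end{proof}

\section{Finding all Efficient Flows of Bounded Depth}\label{sec:upper}

We now show that neither the number of objectives nor the order of the exponent in Theorem~\ref{thm:three} can be improved. Networks and capacities are arbitrary in this section, and $k$ is part of the input.

\subsection{Two Objectives}

We identify $\theta\in(0,1)$ with the weight $(\theta,1-\theta)$. Sweeping $\theta$ through all changes of the scan is not output-polynomial. If an arc of cost zero is placed in parallel with $G_{\ell,2^\ell}$, there is one efficient flow, but the second-best flow changes $m^{\Omega(\log m)}$ times. Instead, we use the dominated flows of a scan to steer a binary search.

Let $\Delta=1+\sum_{a\in A}(u_a-l_a)(|c^1_a|+|c^2_a|)$. Every nongeneric $\theta$ is a fraction with denominator at most $2\Delta$. Two distinct fractions of this kind differ by at least $1/(4\Delta^2)$. Let $R$ be the least power of two greater than $4\Delta^2$, and put
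\[
\Theta=\Bigl\{\frac{2i-1}{2R}\colon i\in[R]\Bigr\}.
\]
All members of $\Theta$ are generic, and $\Theta$ meets every maximal interval of generic weights. The order of the cost vectors is constant on such an interval. By Lemma~\ref{lem:scan}, every $f\in\X^k$ is therefore listed by a scan at some $\theta\in\Theta$.

\begin{algorithm}[htb]
\KwData{A bi-objective instance and $k\ge0$}
\KwResult{The set $\X^k$}
$E=\varnothing$\;
\For{$\beta\in\{c^1(h)\colon h\in E\}\cup\{\infty\}$ and $a\in\{0,\dots,k\}$}{
 $J=\Theta$, stored by its endpoints\;
 \While{$J\ne\varnothing$}{
  Scan at a median $\theta$ of $J$\;
  \If{the scan lists efficient flows outside $E$}{add them to $E$ and restart the for-loop\;}
  Let $\rho$ be the number of listed dominated flows $g$ with $c^1(g)<\beta$\;
  \eIf{$\rho\le a$}{$J=\{\theta'\in J\colon\theta'>\theta\}$\;}{$J=\{\theta'\in J\colon\theta'<\theta\}$\;}
 }
}
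\Return $E$
\caption{BoundedDepthFlowsBiObjective}\label{alg:bi}
\end{algorithm}

\begin{thm}\label{thm:bi}
For $d=2$, Algorithm~\ref{alg:bi} determines $\X^k$ in time polynomial in $|I|+k+|\X^k|$.
\end{thm}
\begin{proof}
\textit{Correctness.} Lemma~\ref{lem:scan}(a) gives $E\subseteq\X^k$ throughout. Suppose that $f\in\X^k\setminus E$ at the start of the for-loop. We show that one of the binary searches finds a new efficient flow.

Choose $\theta^*\in\Theta$ with $\depth_{\theta^*}(f)\le k$. Let $\beta$ be the least member of $\{c^1(h)\colon h\in E\}\cup\{\infty\}$ that exceeds $c^1(f)$. Let $a$ be the number of dominated flows $g$ with $c^1(g)<c^1(f)$ that beat $f$ at $\theta^*$. Then $a\le k$, and at most $k-a$ dominated flows with $c^1(g)>c^1(f)$ beat $f$ at $\theta^*$.

Consider a scan at $\theta$ in the search for $(\beta,a)$ that finds nothing new. It does not list $f$. Hence $\theta\ne\theta^*$, and the scan lists $k+1$ dominated flows, all of which beat $f$ at $\theta$. Let $g$ be one of them. It is dominated by an efficient flow $h$, which was listed earlier and therefore lies in $E$.
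\begin{itemize}
\item If $c^1(g)<\beta$, then $c^1(h)<\beta$, so $c^1(h)\le c^1(f)$. Since $f$ is efficient, $c^2(g)\ge c^2(h)\ge c^2(f)$. As $g$ beats $f$ at $\theta$, we get $c^1(g)<c^1(f)$. Thus $g$ beats $f$ at every $\theta'\ge\theta$.
\item If $c^1(g)\ge\beta$, then $c^1(g)>c^1(f)$, and hence $c^2(g)<c^2(f)$. Thus $g$ beats $f$ at every $\theta'\le\theta$.
\end{itemize}
If $\theta<\theta^*$, the $\rho$ flows of the first kind beat $f$ at $\theta^*$, so $\rho\le a$. If $\theta>\theta^*$, the $k+1-\rho$ flows of the second kind beat $f$ at $\theta^*$. Then $k+1-\rho\le k-a$, so $\rho>a$. In both cases the search keeps $\theta^*$ in $J$. It can therefore end only by finding a new efficient flow.

\textit{Run-time.} The for-loop is started at most $|\X^k|+1$ times. Each pass makes at most $(|\X^k|+1)(k+1)(1+\log R)$ scans. By Lemma~\ref{lem:scan}(a) and Theorem~\ref{thm:kbest}, each scan takes time polynomial in $|I|+k+|\X^k|$.
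\end{proof}

The proof uses the network only through the bound $\Delta$ and Theorem~\ref{thm:kbest}. It applies to every bi-objective problem with integer objective values of polynomial length whose $K$ best weighted-sum solutions can be found in time polynomial in $K$ and the input.

\subsection{A Fixed Number of Objectives}

We compute the $K$ best flows for all weights simultaneously. The main step is an algorithm for one weight that, given an optimal flow, needs only $\mathcal O(\log m)$ rounds of comparisons. The number of rounds does not depend on $K$.

Fix a weight $\lambda$ and $K\ge2$. Order $\Z^m$ by $\lambda^\top Cx$, breaking ties lexicographically in $x$. This total order $\prec$ is invariant under translation. Let $f^*$ be the smallest flow, and put
\[
B=\{x\in\Z^m\colon l-f^*\le x\le u-f^*\}.
\]
The flows are the vectors $f^*+x$, where $x\in B$ is a circulation, that is, $\partial x=0$. All circulations in $B$ satisfy $x\succeq0$. Let $\mathcal T$ be the set of the $K$ smallest circulations in $B$, or of all of them if there are fewer. We write $p\sqsubseteq x$ if each $p_a$ lies between $0$ and $x_a$. For integer $p\sqsubseteq x\in B$, both $p$ and $x-p$ lie in $B$.

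Exchanging a part of a flow for a cheaper one may violate the capacities. The next lemma shows that there are nevertheless few cheaper alternatives. It uses the integer decomposition property of totally unimodular systems~\cite{BT}.

\begin{lem}\label{lem:piece}
Let $x\in\mathcal T$, and let $p\sqsubseteq x$ be an integer vector. Then $p$ is among the $K^2$ smallest vectors of $\{p'\in B\colon\partial p'=\partial p\}$.
\end{lem}
\begin{proof}
Let $p'\preceq p$ belong to this set. Then $w=(x-p)+p'$ is a circulation with $w\preceq x$. It is a sum of two vectors of $B$, so the fractional circulation $w/2$ satisfies the bounds defining $B$. By the integrality of flows, there is an integer circulation $w'$ with $\lfloor w/2\rfloor\le w'\le\lceil w/2\rceil$. The circulation $w''=w-w'$ satisfies the same inequalities. Hence $w',w''\in B$, and so $w',w''\succeq0$. It follows that $w',w''\preceq w\preceq x$, which gives $w',w''\in\mathcal T$. There are at most $K^2$ such pairs, and each pair determines $p'=w'+w''-x+p$.
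\end{proof}

Let $e_a$ and $e_v$ denote the unit vectors of an arc $a$ and a node $v$. Define
\[
\Gamma=\{\alpha(e_v-e_w)+\alpha'(e_{v'}-e_{w'})\colon v,w,v',w'\in V,\ \alpha,\alpha'\in\{0,\dots,K-1\}\}.
\]

\begin{algorithm}[htb]
\KwData{An instance, $K\ge2$, the order $\prec$ and the smallest flow $f^*$}
\KwResult{The $K$ smallest flows in order, or all flows if there are fewer}
$\mathcal L_0=\{\alpha e_a\colon a\in A,\ \alpha\in\Z,\ |\alpha|<K\}\cap B$\;
\For{$j=1,\dots,\lceil2\log m\rceil$}{
 Sort $\mathcal M_j=(\mathcal L_{j-1}+\mathcal L_{j-1})\cap B$ by $\prec$\;
 Form $\mathcal L_j$ by keeping, for each $\xi\in\Gamma$, the $K^2$ smallest $p\in\mathcal M_j$ with $\partial p=\xi$ (all, if there are fewer)\;
}
\Return $f^*+x$ for the (up to) $K$ smallest circulations $x$ in the last list
\caption{BestFlowsByDoubling}\label{alg:double}
\end{algorithm}

\begin{lem}\label{lem:double}
Algorithm~\ref{alg:double} is correct, and all sets $\mathcal M_j$ have size $(mK)^{\mathcal O(1)}$.
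\end{lem}
\begin{proof}
The size bound follows from $|\mathcal L_0|\le2mK$, $|\Gamma|\le K^2n^4$ and $n\le m+1$.

Let $x\in\mathcal T$. By flow decomposition~\cite{AMO}, we can write $x=\sum_i\alpha_i\chi_i$ with at most $m$ summands. Here the $\alpha_i$ are positive integers, and the $\chi_i$ are signed incidence vectors of cycles whose signs agree with those of $x$. For $0\le\alpha\le\alpha_i$, both $\alpha\chi_i$ and $x-\alpha\chi_i$ are circulations in $B$. So $\alpha\chi_i\preceq x$, and these $\alpha_i+1$ vectors all belong to $\mathcal T$. Hence $\alpha_i<K$.

Traverse the cycles one after another. This writes $x$ as a sum of at most $m^2$ terms $\pm\alpha_ie_a$. Call a sum of consecutive terms a \emph{segment}; the empty sum is allowed. Every segment $p$ satisfies $p\sqsubseteq x$. It consists of multiples of complete cycles and of at most two paths, so $\partial p\in\Gamma$.

We claim that $\mathcal L_j$ contains all segments with at most $2^j$ terms. This is clear for $j=0$. For $j\ge1$, such a segment is the sum of two segments with at most $2^{j-1}$ terms. It thus lies in $\mathcal M_j$, and Lemma~\ref{lem:piece} shows that it is kept. Therefore the last list contains $\mathcal T$. Since this list is a subset of $B$, the algorithm returns exactly $f^*+\mathcal T$.
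\end{proof}

To obtain the starting flows $f^*$, we use the algorithm of B\"okler and Mutzel~\cite{BM}, as in the first phase of~\cite{KS}. For fixed $d$, it determines all $N$ extreme vectors in time $\mathcal O(N^{\lfloor d/2\rfloor}(|I|^{\mathcal O(1)}+N\log N))$. In the next two theorems, the constants in the exponents are independent of $d$.

\begin{thm}\label{thm:cones}
Fix $d$. Given an instance and $K\ge2$, one can compute in time $(|I|+N+K)^{\mathcal O(d\log m)}$ a family of at most $N(mK)^{\mathcal O(d\log m)}$ nonempty open polyhedral cones, and one list of flows for each cone, with the following properties. The union of the cones is dense in the set of weights. At every weight in a cone, its list consists of the $\min\{K,|\X|\}$ smallest flows in order.

In particular, at most $N(mK)^{\mathcal O(d\log m)}$ flows have rank at most $K$.
\end{thm}
\begin{proof}
For an extreme vector $y$, let $\mathcal W(y)$ be the open cone of weights $\lambda$ with $\lambda^\top y<\lambda^\top y'$ for all other extreme vectors $y'$. These $N$ cones have a dense union. At each $\lambda\in\mathcal W(y)$, the optimal flows are exactly those of cost $y$. So the smallest flow $f^*$ is the same throughout $\mathcal W(y)$. It is found in polynomial time by lexicographic optimization.

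Run Algorithm~\ref{alg:double} on the whole cone $\mathcal W(y)$. At the start of round $j$, each current cone has its own list $\mathcal L_{j-1}$, which is valid for all its weights. Split the cone by the hyperplanes
\[
\lambda^\top C(p-p')=0\qquad(p,p'\in\mathcal M_j,\ Cp\ne Cp').
\]
On each resulting open cone, the order of $\mathcal M_j$ is constant, and hence so is $\mathcal L_j$.

By Lemma~\ref{lem:double}, one splitting uses $h=(mK)^{\mathcal O(1)}$ hyperplanes. They create at most $\sum_{i\le d}\binom hi\le(h+1)^d$ open cones. We find these by inserting the hyperplanes one at a time and testing nonemptiness by linear programming. After $\lceil2\log m\rceil$ rounds there are $(mK)^{\mathcal O(d\log m)}$ cones for each $y$. Each linear program has size polynomial in $|I|+N+K$, which gives the time bound. Only finitely many hyperplanes have been removed, so the union is still dense.

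By Lemma~\ref{lem:scan}(b), a flow of rank at most $K$ has $\rank_\lambda\le K$ at a weight in one of the cones. It therefore appears in the list of that cone.
\end{proof}

For constant $K\ge3$ and fixed $d\ge3$, the exponent in this count cannot be improved by more than a constant factor. With $q=2^\ell$, the networks of Theorem~\ref{thm:three} have $N=2$, and each of the $2^{(d-2)\ell^2}=m^{\Omega(d\log m)}$ choices of $x^1,\dots,x^{d-2}$ gives a flow of rank at most three.

\begin{thm}\label{thm:multi}
For fixed $d$, the set $\X^k$ can be determined in time $(|I|+k+|\X^k|)^{\mathcal O(d\log m)}$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:cones} for $K=2,4,8,\dots$. In each list, a flow is dominated if and only if an earlier flow of the list dominates it. Stop as soon as every list contains $k+1$ dominated flows or has fewer than $K$ members. From each list, output the efficient flows that are preceded by at most $k$ dominated ones, omitting repetitions.

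\textit{Correctness.} At termination, the list of a cone begins with a complete scan at each of its weights. Every cone contains a generic weight. By Lemma~\ref{lem:scan}(a), all flows that are output lie in $\X^k$. Conversely, let $f\in\X^k$. By Lemma~\ref{lem:scan}(b) and density, $\depth_\lambda(f)\le k$ for a generic weight $\lambda$ in one of the cones. So $f$ is output.

\textit{Run-time.} A list with at most $k$ dominated flows has at most $|\X^k|+k$ members. The doubling therefore stops with $K\le2(|\X^k|+k+1)$. The bound follows from Theorem~\ref{thm:cones} and $N\le|\X^k|$.
\end{proof}

This also explains why Section~\ref{sec:lower} does not argue by $\mathbf{NP}$-hardness, as~\cite{BEMM,KS} do. Let $d$ be fixed and $k$ be given in unary. Running the algorithm with a time limit decides in quasi-polynomial time whether a given subset of $\X^k$ is complete. This decision problem is thus not $\mathbf{coNP}$-hard, unless every problem in $\mathbf{NP}$ can be solved in quasi-polynomial time.

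\section{Conclusion}\label{sec:concl}

With two objectives, the output-polynomial enumeration of supported flows extends to the efficient flows of any polynomially bounded depth. With a fixed number $d\ge3$ of objectives, it does not extend even to the efficient second-best flows, unless $\mathbf{FPT}=\mathbf{W[1]}$. Under ETH, the best exponent for listing the efficient flows of any fixed depth is then $\Theta(d\log m)$.

Our lower bounds come from instances with constant output size, so they do not show that the output size or $k$ must be raised to a growing power. It remains open whether $\X^k$ can be listed, for fixed $d$, in time $m^{\mathcal O(d\log m)}$ times a polynomial in $|I|+k+|\X^k|$.

\end{document}
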